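\documentclass[10pt,a4paper,twocolumn]{IEEEtran}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{\textbf{Theorem}}
\newtheorem{lemma}{\textbf{Lemma}}
\newtheorem{corollary}{\textbf{Corollary}}
\newcommand{\acc}{\mathsf{acc}}
\newcommand{\rej}{\mathsf{rej}}
\newcommand{\BN}{{\cal B}_{N}}
\newcommand{\pf}[1]{\medskip\noindent{\bf Proof of #1:}}
\newcommand{\done}{\hspace{\fill}$\Diamond$}

\begin{document}

\title{\Large\bf Undecidability of Regularity/Controllability/Observability for All Sizes of a Two Dimensional NDS with Identical Subsystems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies a networked dynamic system (NDS) formed by an $N\times N$ array of identical linear subsystems with nearest neighbor connections. It is proved that no algorithm can decide from the subsystem and its connections whether the array is controllable, or observable, for every $N$. This holds even for consensus dynamics on a connected, undirected and unweighted periodic graph of maximum degree five, with six actuators/sensors placed either in one corner subsystem or in every subsystem. The order of the subsystem is part of the input. For a single array with $N$ written in binary, the same verification is PSPACE-complete. For general subsystems with rational matrices, two further properties are shown to be undecidable: regularity of all the arrays, and existence of an observability margin independent of $N$. A consequence is that invertibility of a quarter plane Toeplitz operator with a rational matrix Laurent polynomial symbol is undecidable. In contrast, when opposite sides of the array are joined and every subsystem has the same actuators/sensors, regularity and complete controllability/observability for all sizes are decidable.
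\end{abstract}

\section{Introduction}

A central aim in the analysis of a networked dynamic system (NDS) is to verify its properties using calculations on individual subsystems. Rank conditions of this kind are available for state space subsystems \cite{Zhou2015}, for subsystems with unknown parameters \cite{zz2018}, and for descriptor subsystems \cite{Zhou2019}. The largest savings are expected when all the subsystems are identical and are connected in a repeated pattern. The NDS is then described by a fixed amount of data and its size, and one would like a single test that covers every size.

Such a test is given in \cite{Zhou2019} when the subsystem connection matrix (SCM) is the Kronecker product of an identity matrix and a fixed block. Complete observability is then decided by one subsystem. The same is true for one way connections of the Roesser type, since the test matrices are block triangular with equal diagonal blocks. Circuits and consensus networks, however, have two way connections, and their controllability depends on the size.

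For consensus networks \cite{rjme2009}, this dependence has been determined in several cases. Arithmetic conditions are obtained in \cite{pn2012} for paths and cycles, and in \cite{np2013} for rectangular grids. Cartesian products are treated in \cite{cam2014}, and identical subsystems coupled through one graph matrix in \cite{xr2018}. Arrays without a boundary are decoupled by the Fourier transform \cite{bpd2002}, and some arrays with a boundary can be reduced to that case through a reflection symmetry \cite{ld2005}. Each of these methods uses a product structure or a symmetry. Since the systems are linear and translation invariant, it is natural to expect that a general method exists as well.

This paper shows that there is none in two dimensions. From any computer program, an undirected and unweighted periodic graph of maximum degree five is constructed. If the program never halts, the consensus network on every $N\times N$ piece of this graph is controllable and observable from six nodes of one subsystem. If it halts, every sufficiently large piece has an unobservable subspace of dimension at least $4N^{2}$, even when those six nodes are measured in every subsystem. Verification for all sizes is therefore undecidable, and the same construction shows that verification for one size written in binary is PSPACE-complete. For general subsystems, undecidability is also established for regularity, and for a size independent lower bound on the distance to unobservability. The latter concerns the quantitative measures asked for in \cite{Zhou2019}. In all these results the subsystem order is unrestricted.

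Undecidability is familiar for switched and nonlinear systems \cite{bt2000} and for interacting quantum lattices \cite{cpw2015}. The closest linear result appears to be \cite{Grabowski2015}, which concerns kernels of operators on products of lamplighter groups. Several ingredients used here are also known. A finite automaton walking in a blank rectangle can simulate a register machine \cite{Minsky1967,bh1967,km2004}. A tour around a tree of configurations is used in \cite{lmt2000} for reversible computation. A signed adjacency matrix appears as a direct summand in a lift of a graph \cite{bl2006}.

The main difficulty is that {\it all} the modes of an undirected network must be observable from a bounded number of nodes, while the subsystems on the boundary may not differ from the others. It is overcome in two steps. First, a periodic signed graph is built whose truncations become, in suitable coordinates, tours around the configurations of an automaton. Second, the signs are removed through a threefold expansion, and the additional modes created by this expansion are proved observable by reduction modulo three.

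The paper is arranged as follows. Section II gives the model and some preliminaries. Controllability and observability are treated in Section III. Section IV deals with regularity, margins and arrays without a boundary. Section V gives an example, and Section VI lists some remaining problems. Proofs are collected in an appendix.

The following notation is used. FCR stands for full column rank, ${\bf col}\{\cdot\}$ for vertical stacking, $\otimes$ for the Kronecker product, and ${\bf 1}$ for a vector of ones. The spectral norm and the smallest singular value are denoted by $\|\cdot\|$ and $\underline{\sigma}(\cdot)$. The set $\{0,\ldots,N-1\}^{2}$ is written as $\BN$, its elements are called cells, and $0$ also denotes the cell $(0,0)$. The set $\cal D$ consists of the directions east $(1,0)$, west $(-1,0)$, north $(0,1)$ and south $(0,-1)$.

\section{System Description and Some Preliminaries}

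The NDS ${\bf\Sigma}_{N}$ has one subsystem in each cell $c\in\BN$. As in \cite{Zhou2019}, this subsystem is described by
\begin{equation}
\begin{bmatrix} E\dot{x}(t,c)\\ z(t,c)\\ y(t,c)\end{bmatrix}
=\begin{bmatrix} A_{\bf xx}&A_{\bf xv}&B_{\bf x}\\ A_{\bf zx}&A_{\bf zv}&B_{\bf z}\\ C_{\bf x}&C_{\bf v}&D_{\bf u}\end{bmatrix}
\begin{bmatrix} x(t,c)\\ v(t,c)\\ u(t,c)\end{bmatrix}
\label{eqn:1}
\end{equation}
Here $x$ is the state, $u$ and $y$ are the external input and output, and $v$ and $z$ are the internal ones. The connections are
\begin{equation}
v(t,c)=\!\!\sum_{e\in{\cal D},\; c+e\in\BN}\!\!\left[\Phi_{e}z(t,c+e)+\Psi_{e}z(t,c)\right]
\label{eqn:2}
\end{equation}
All the matrices are rational and independent of $c$ and $N$. They form the input of the decision problems studied below.

The NDS is well posed if these equations determine $v$ uniquely from $x$ and $u$. This is automatic when $A_{\bf zv}=0$, which holds in all the constructions of this paper. Eliminating $v$ and $z$ gives a lumped model with matrices $E_{N}$, $A_{N}$, $B_{N}$ and $C_{N}$. It is regular if $\det(\lambda E_{N}-A_{N})\not\equiv 0$. A regular model is completely observable if and only if ${\bf col}\{E_{N},C_{N}\}$ is of FCR and ${\bf col}\{\lambda E_{N}-A_{N},C_{N}\}$ is of FCR at each complex $\lambda$. Complete controllability is the dual property \cite{Dai1989}. When $E=I$, these are the ordinary notions, and the following standard fact applies.

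\begin{lemma}\label{lem:pbh}
Let $A$ be an $n\times n$ matrix and $C$ a matrix with $n$ columns, over any field. Then ${\bf col}\{C,CA,\ldots,CA^{n-1}\}$ is of FCR if and only if $C$ annihilates no eigenvector of $A$ over the algebraic closure of that field.
\end{lemma}

A {\it lattice} is a simple undirected graph on ${\cal V}\times\mathbb{Z}^{2}$, with $\cal V$ finite, which is invariant under translations and whose edges join nodes of the same cell or of adjacent cells. Let $G_{N}$ be its subgraph induced on ${\cal V}\times\BN$, and $L_{N}$ the Laplacian of $G_{N}$. The associated {\it lattice NDS} is
\begin{equation}
\dot{x}=-L_{N}x+C_{N}^{T}u,\qquad y=C_{N}x
\label{eqn:3}
\end{equation}
This is the usual consensus network. It is also a circuit with a unit capacitor at each node and a unit resistor on each edge. Its internal dynamics have the form (\ref{eqn:1})--(\ref{eqn:2}), in which $E=A_{\bf xv}=A_{\bf zx}=I$, the matrix $-A_{\bf xx}$ is the Laplacian of one cell, $\Phi_{e}$ is the adjacency block in direction $e$, and $\Psi_{e}=-{\bf diag}(\Phi_{e}{\bf 1})$.

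A subset of $\cal V$ is given, whose elements are called {\it ports}. In the {\it corner placement}, $C_{N}$ selects the ports of the cell $0$. In the {\it full placement}, it selects the ports of all the cells. As $L_{N}$ is symmetric, controllability and observability of (\ref{eqn:3}) are equivalent.

A {\it walker} has a finite set of states, including an initial state $s$ and two terminal states $\acc$ and $\rej$. Each nonterminal state $q$ has an instruction $(e_{q},q^{+},q^{-})$ with $e_{q}\in{\cal D}$. A {\it configuration} is a pair $(q,c)$ with $c\in\BN$. For nonterminal $q$, its transition is
\begin{equation}
(q,c)\mapsto\begin{cases}(q^{+},c+e_{q}), & c+e_{q}\in\BN\\ (q^{-},c), & \text{otherwise}\end{cases}
\label{eqn:4}
\end{equation}
In the second case the step is said to be {\it blocked}. The walker is {\it terminating} on $\BN$ if the run from every configuration is finite. This includes configurations that cannot be reached from $(s,0)$. It {\it accepts} or {\it rejects} $N$ according to the terminal state of the run from $(s,0)$. Runs on the quarter plane ${\cal B}_{\infty}=\{0,1,\ldots\}^{2}$ are defined in the same way.

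A {\it register program} acts on two nonnegative integers that are initially zero. An instruction either increments a register, or branches on whether a register is positive and decrements it if so, or halts. Whether such a program halts is undecidable \cite{Minsky1967}. The next lemma is Minsky's prime power simulation, with a clock added to guarantee termination.

\begin{lemma}\label{lem:walker}
From a register program one can compute a walker that is terminating on every $\BN$ and has the following properties.
\begin{itemize}
\item If the program does not halt, the walker accepts every $N$, after at least $N-1$ steps. Its run from $(s,0)$ on ${\cal B}_{\infty}$ is infinite.
\item If the program halts, there is an $N_{0}$ such that the walker rejects exactly the sizes $N\geq N_{0}$. Its run from $(s,0)$ is the same for all these sizes and for ${\cal B}_{\infty}$.
\end{itemize}
\end{lemma}

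The last preliminary is needed only for arrays without a boundary. A torsion point is a pair of roots of unity. A torsion coset is the translate of a connected algebraic subgroup of $(\mathbb{C}\setminus\{0\})^{2}$ by a torsion point. Torsion points are Zariski dense in each torsion coset.

\begin{lemma}[see \cite{bs2002}]\label{lem:torsion}
Given an algebraic subset of $(\mathbb{C}\setminus\{0\})^{2}$ defined over $\mathbb{Q}$, one can compute finitely many torsion cosets that are contained in it and cover all its torsion points.
\end{lemma}

\section{Controllability/Observability of a Lattice NDS}

This section converts an arbitrary walker into a lattice. The construction has four steps.

{\it Step 1: closing the walker.} Add two states $\acc'$ and $\rej'$, and assign the instructions
\begin{equation}
\begin{array}{ll}
\acc:(\text{west},\acc,\acc'), & \acc':(\text{south},\acc',\acc)\\
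\rej:(\text{west},\rej,\rej'), & \rej':(\text{south},\rej',s)
\end{array}
\label{eqn:5}
\end{equation}
Every state now has an instruction. After acceptance, the walker goes to the cell $0$ and alternates there between $\acc$ and $\acc'$. After rejection, it goes to that cell and starts again.

{\it Step 2: slots and rims.} An auxiliary periodic graph is built whose edges are labelled positive, negative or neutral. For each state $q$ create three {\it slots}: $\alpha_{q}$, owned by $q$; $\beta_{q}$, owned by $q^{-}$; and $\gamma_{q}$, owned by $q^{+}$. A slot $\sigma$ has two nodes $\sigma^{1}$ and $\sigma^{2}$ in each cell. The node $\sigma^{1}$ is its entry and $\sigma^{2}$ its exit, except that these roles are exchanged for the single slot $\alpha_{\acc'}$.

Order the slots owned by each state cyclically. In each cell, join the exit of each slot to the entry of the next one by a {\it rim}, which is a path with three positive edges and two new inner nodes. List all the rims of a cell. Join the second inner node of each rim, except the last, to the first inner node of the next rim by a neutral edge.

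{\it Step 3: switches.} For each state $q$ and $k=1,2$, add nodes $a_{q}^{k}$, $b_{q}^{k}$ and $w_{q}^{k}$ to each cell. Join $w_{q}^{1}$ and $w_{q}^{2}$ by a positive edge. For each cell $c$, with $c'=c+e_{q}$, add edges with the following signs.
\begin{equation}
\begin{array}{c|cccc}
 & \alpha_{q}^{k}(c) & \gamma_{q}^{k}(c') & \beta_{q}^{k}(c) & w_{q}^{k}(c')\\ \hline
a_{q}^{k}(c) & + & + & - & +\\
b_{q}^{k}(c') & + & + & + & -
\end{array}
\label{eqn:6}
\end{equation}
The twelve nodes in (\ref{eqn:6}), for $k=1,2$, form the {\it switch} $(q,c)$.

{\it Step 4: removing the labels.} Replace each node by three copies. Replace each positive, negative and neutral edge by the bipartite graph whose adjacency block is respectively
\begin{equation}
I_{3},\qquad {\bf 1}{\bf 1}^{T}-I_{3},\qquad {\bf 1}{\bf 1}^{T}
\label{eqn:7}
\end{equation}
The result is a lattice. Its ports are the six copies of the two inner nodes of one chosen rim of the state $\acc$.

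The following theorem is the main result of the paper. It says that observability of this lattice NDS reproduces the answer of the walker.

\begin{theorem}\label{thm:main}
For a walker with $n$ nonterminal states, the above lattice has $54(n+4)$ nodes per cell and maximum degree five, and every $G_{N}$ is connected. Assume that the walker is terminating on $\BN$.
\begin{itemize}
\item If it accepts $N$, then (\ref{eqn:3}) is controllable and observable from the six ports of any one cell.
\item If it rejects $N$, then the unobservable subspace of (\ref{eqn:3}) has dimension at least $4N^{2}$, even under the full placement.
\end{itemize}
\end{theorem}

Combining this theorem with Lemma \ref{lem:walker} gives the next result.

\begin{theorem}\label{thm:undec}
Fix either the corner placement or the full placement. For lattices with maximum degree five, six ports and all $G_{N}$ connected, it is undecidable whether (\ref{eqn:3}) is controllable/observable for every $N$. The same holds with ``every $N$'' replaced by ``all sufficiently large $N$'' or by ``some $N$''.
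\end{theorem}

Each individual size can be checked by the rank conditions of \cite{Zhou2019}. Hence the first unobservable size, when it exists, is not bounded by any computable function of the number of nodes per cell. Also, every effectively checkable sufficient condition for observability at all sizes misses some lattice that has this property.

Fewer ports suffice when edges may have weights.

\begin{corollary}\label{cor:two}
For lattices with edge weights in $\{1,2,3,9\}$ and only two ports, the three problems of Theorem \ref{thm:undec} are undecidable under either placement.
\end{corollary}

It may still be hoped that the repeated structure allows one prescribed array to be verified in time polynomial in the subsystem order and $\log N$. The next theorem excludes this unless ${\rm P}={\rm PSPACE}$.

\begin{theorem}\label{thm:pspace}
Under either placement, the following problem is PSPACE-complete: given a lattice with maximum degree five and six ports, and an integer $N$ in binary, decide whether (\ref{eqn:3}) is controllable/observable.
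\end{theorem}

\section{Regularity, Observability Margin and Influence of the Boundary}

This section returns to the general model (\ref{eqn:1})--(\ref{eqn:2}), in which all the subsystems have the same external inputs and outputs. For descriptor subsystems, even the first requirement in system analysis cannot be verified for all sizes.

\begin{theorem}\label{thm:reg}
It is undecidable whether ${\bf\Sigma}_{N}$ is regular for every $N$, even when $E$, $A_{\bf zv}$ and all $\Psi_{e}$ are zero.
\end{theorem}

When $E=I$, a standard quantitative measure is the distance to unobservability \cite{Eising1984},
\begin{equation}
\mu_{N}=\min_{\lambda\in\mathbb{C}}\underline{\sigma}\left({\bf col}\{\lambda I-A_{N},\,C_{N}\}\right)
\label{eqn:8}
\end{equation}
A scalable design requires that $\mu_{N}$ stay away from zero. This remains undecidable when every finite array is already known to be observable.

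\begin{theorem}\label{thm:margin}
From a register program one can compute an NDS with $E=I$, $A_{\bf zv}=0$ and $\Psi_{e}=0$, such that $A_{N}$ is symmetric and $\mu_{N}>0$ for every $N$, while $\inf_{N}\mu_{N}>0$ if and only if the program halts.
\end{theorem}

The proof also applies to quarter plane Toeplitz operators. Fredholm criteria for these operators are classical \cite{dh1971,bs2006}. For matrix symbols, they cannot be completed to an effective invertibility criterion.

\begin{corollary}\label{cor:toeplitz}
Given square rational matrices $M_{0}$ and $M_{e}$, $e\in{\cal D}$, consider the operator
\begin{equation}
(M\xi)(c)=M_{0}\xi(c)+\sum_{e\in{\cal D}}M_{e}\xi(c+e)
\label{eqn:9}
\end{equation}
on square summable vector sequences over ${\cal B}_{\infty}$, with $\xi=0$ outside ${\cal B}_{\infty}$. Its invertibility is undecidable, even when it is known to be Fredholm of index zero.
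\end{corollary}

All the above constructions use the boundary of the array. Call the NDS {\it toroidal} if $c+e$ in (\ref{eqn:2}) is taken modulo $N$. The following consequence of Fourier decomposition and Lemma \ref{lem:torsion} is included for comparison.

\begin{theorem}\label{thm:torus}
It is decidable whether the toroidal NDS is well posed and regular for every $N$. It is also decidable whether it is in addition completely controllable, or completely observable, for every $N$.
\end{theorem}

\section{An Illustrative Example}

Consider the walker with the instructions
\[
\begin{array}{ll}
s:(\text{east},s,p_{1}) & p_{4}:(\text{south},p_{5},p_{1})\\
p_{1}:(\text{west},p_{2},p_{6}) & p_{5}:(\text{east},p_{4},\rej)\\
p_{2}:(\text{west},p_{3},p_{4}) & p_{6}:(\text{south},\rej,\acc)\\
p_{3}:(\text{north},p_{1},\rej) &
\end{array}
\]
The sum of the two coordinates decreases by one between successive visits to $p_{1}$. The two loops that avoid $p_{1}$ move east in each round. The walker is therefore terminating on every $\BN$.

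The run from $(s,0)$ first enters $p_{1}$ at $(N-1,0)$. From $p_{1}$ at $(i,0)$ with $i$ odd, it reaches $p_{1}$ at $((i-1)/2,0)$. With $i$ even, it reaches $p_{6}$ at $(0,i/2)$, and accepts exactly when $i=0$. Thus $N$ is accepted if and only if it is a power of two.

Theorem \ref{thm:main} gives a lattice with $594$ nodes per cell. For $N=1024$, the NDS has more than $6\times10^{8}$ states and is observable from six nodes. For $N=1023$ and $N=1025$, its unobservable subspace has dimension above $4\times10^{6}$, even when these six nodes are measured in every cell. Exchanging $\acc$ and $\rej$ gives a lattice NDS that is observable exactly when $N$ is not a power of two.

\section{Concluding Remarks}

For two dimensional arrays with a boundary, identical subsystems and repeated connections do not lead to a general size independent test of regularity, controllability or observability. For the last two properties, this is already so for circuits of unit resistors and unit capacitors. A complete test must therefore rely on additional structure, such as one way connections, a product decomposition or the absence of a boundary.

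Several cases are not settled here. They include one dimensional chains, lattices with a single port, lattices that are planar graphs, and quarter plane operators with scalar symbols. The results also concern exactly specified weights, and make no claim about structural controllability with independent weights.

\renewcommand{\theequation}{a.\arabic{equation}}
\setcounter{equation}{0}

\section*{Appendix: Proof of Some Technical Results}

\pf{Lemma \ref{lem:walker}} Every blocked step to the east or north leads to $\acc$. Two routines are used, with $d\in\{2,3,5\}$.

The routine ${\rm Mul}(d)$ repeats ``west, north'' until the west step is blocked. It then repeats ``south, $d$ times east'' until the south step is blocked. Unless $\acc$ is entered, it takes $(i,0)$ to $(di,0)$.

The routine ${\rm Div}(d)$ repeats ``$d$ times west, north'' until a west step is blocked. From $(i,0)$ it arrives at $(0,\lfloor i/d\rfloor)$, and its state records the remainder $\rho$ of $i$ modulo $d$. If $\rho=0$, it repeats ``south, east'' until the south step is blocked, and ends at $(i/d,0)$. Otherwise it repeats ``south, $d$ times east'' in the same way, makes $\rho$ more east steps, and ends at $(i,0)$.

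The walker starts with one east step. Register values $r_{1},r_{2}$ after $\tau$ instructions are represented by the cell $(2^{r_{1}}3^{r_{2}}5^{\tau},0)$. The halting instruction is identified with $\rej$. For any other instruction, the walker first steps west and back, entering $\acc$ if the west step is blocked. It then performs ${\rm Mul}(5)$, followed by the required ${\rm Mul}$ or ${\rm Div}$ with $d=2$ or $3$. The remainder $\rho$ selects the branch of the program.

Consider a run on $\BN$ from an arbitrary configuration. Each loop of a routine decreases one coordinate in each round, so each routine ends. An instruction executed from its beginning ends on the bottom row or in a terminal state. If it begins at $(i,0)$ and no terminal state is entered, then $i>0$, and it ends at $(i',0)$ where $i'>0$ has one more factor $5$ than $i$. Since $i'<N$, this happens only finitely often. Hence the walker is terminating.

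On ${\cal B}_{\infty}$, the run from $(s,0)$ simulates the program and never enters $\acc$. The run on $\BN$ agrees with it until an east or north step is blocked, which requires at least $N-1$ earlier steps. If the program does not halt, such a block must occur by termination. If it halts, take $N_{0}-1$ to be the largest coordinate visited on ${\cal B}_{\infty}$. \done

\pf{Theorem \ref{thm:main}} Each of the $n+4$ states contributes six slot nodes, six inner rim nodes and six nodes $a,b,w$. This gives $54(n+4)$ nodes after Step 4. Positive, negative and neutral edges contribute respectively $1$, $2$ and $3$ to a degree. The degree is thus $3$ at nodes $\alpha,\gamma$, it is $4$ at nodes $\beta,w$, it is $5$ at nodes $a,b$, and it is at most $5$ at inner rim nodes.

In the auxiliary graph, the neutral edges connect all the rims of a cell. The other nodes of that cell are attached to them by the edges $a\alpha$, $b\gamma$ and $wb$. The switches of $\acc$ and $\acc'$ join adjacent cells. The auxiliary graph on $\BN$ is therefore connected. In Step 4, a neutral edge connects all the copies of its ends, and no block in (\ref{eqn:7}) has a zero row. Hence $G_{N}$ is connected.

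{\it Decomposition of the Laplacian.} Let $H_{+}$, $H_{-}$ and $H_{0}$ be the $0/1$ adjacency matrices of the three kinds of edges of the auxiliary graph on $\BN$. Define
\begin{align}
\Delta&={\bf diag}\left((H_{+}+2H_{-}+3H_{0}){\bf 1}\right)\nonumber\\
K&=\Delta-H_{+}+H_{-}\label{eqn:a1}\\
K'&=\Delta-H_{+}-2H_{-}-3H_{0}\nonumber
\end{align}
The blocks in (\ref{eqn:7}) act as $1,2,3$ on the vector $\bf 1$, and as $1,-1,0$ on its orthogonal complement. A common change of basis on the three copies of each node thus transforms $L_{N}$ into ${\bf diag}\{K',K,K\}$. All three copies of a port are measured. After the same change of the outputs, each diagonal block therefore has its own outputs, namely the two inner nodes of the chosen rim in each measured cell. Note that $K$ and $K'$ are integer matrices, and
\begin{equation}
K'\equiv K \pmod 3
\label{eqn:a2}
\end{equation}

{\it Reduction of $K$ to cycles.} The following argument is valid over any field of characteristic different from two. Consider a switch $(q,c)$, put $c'=c+e_{q}$, and omit the subscript $q$. There are three cases.

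(i) Both $c$ and $c'$ are in $\BN$. Replace the coordinates $x_{a^{k}}$ and $x_{b^{k}}$ by
\[
x_{r^{k}}=x_{a^{k}}+x_{b^{k}},\qquad x_{l^{k}}=x_{a^{k}}-x_{b^{k}}
\]
The entries of $\Delta$ at $a^{k}$ and $b^{k}$ are both $5$. From (\ref{eqn:6}),
\begin{align*}
(Kx)_{a^{k}}+(Kx)_{b^{k}}&=5x_{r^{k}}-2(x_{\alpha^{k}}+x_{\gamma^{k}})\\
(Kx)_{a^{k}}-(Kx)_{b^{k}}&=5x_{l^{k}}-2(x_{w^{k}}-x_{\beta^{k}})
\end{align*}
The rows of $\alpha^{k}$ and $\gamma^{k}$ contain the two old coordinates only through $-x_{r^{k}}$. The rows of $\beta^{k}$ and $w^{k}$ contain them only through $\pm x_{l^{k}}$. In the new coordinates, the switch consists of the paths
\[
\alpha^{1}r^{1}\gamma^{1},\qquad \alpha^{2}r^{2}\gamma^{2},\qquad \beta^{1}l^{1}w^{1}w^{2}l^{2}\beta^{2}
\]

(ii) Only $c$ is in $\BN$. The remaining nodes form the paths
\[
\alpha^{1}a^{1}\beta^{1},\qquad \alpha^{2}a^{2}\beta^{2}
\]

(iii) Only $c'$ is in $\BN$. The remaining nodes form the path
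\[
\gamma^{1}b^{1}w^{1}w^{2}b^{2}\gamma^{2}
\]

Every node other than an inner rim node belongs to exactly one switch. Neutral edges affect only the diagonal of $K$. Hence $K$ is similar to a matrix $\tilde{K}$ whose off-diagonal entries are nonzero exactly on the edges, in both directions, of a graph $\Gamma_{N}$ formed by these paths and the rims. Every vertex of $\Gamma_{N}$ has degree two, and the measured coordinates are unchanged.

The cycles of $\Gamma_{N}$ can be described as follows. Temporarily join the two nodes of every slot by an edge. For each configuration $(p,c)$, these edges and the rims of $p$ in the cell $c$ form a cycle, called its {\it ring}. To {\it splice} two slots means to delete their temporary edges and join their equally numbered nodes. For each configuration $(q,c)$, splice $\alpha_{q}(c)$ with $\gamma_{q}(c')$ in case (i), and with $\beta_{q}(c)$ in case (ii). By (\ref{eqn:4}), the second slot lies on the ring of the successor of $(q,c)$. No slot is used twice. The unused slots are exactly those closed by the long paths in cases (i) and (iii). Thus $\Gamma_{N}$ is a subdivision of the graph obtained by making one splice for each transition.

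{\it The accepting case.} By termination and (\ref{eqn:5}), every configuration leads to the state $\acc$ or to $(s,0)$, and the latter also leads to $\acc$. Hence every configuration leads to the cycle formed by $(\acc,0)$ and $(\acc',0)$.

Make the two splices of this cycle first. Write $\alpha,\beta$ for $\alpha_{\acc}(0),\beta_{\acc}(0)$, and $\bar\alpha,\bar\beta$ for $\alpha_{\acc'}(0),\beta_{\acc'}(0)$. Deleting their temporary edges cuts the ring of $(\acc,0)$ into arcs with ends $\{\alpha^{2},\bar\beta^{1}\}$ and $\{\bar\beta^{2},\alpha^{1}\}$. Because of the exception in Step 2, the ring of $(\acc',0)$ is cut into arcs with ends $\{\beta^{2},\bar\alpha^{2}\}$ and $\{\bar\alpha^{1},\beta^{1}\}$. The splices join these four arcs into a single cycle, in the order
\[
\alpha^{2},\ \bar\beta^{1},\ \bar\alpha^{1},\ \beta^{1},\ \alpha^{1},\ \bar\beta^{2},\ \bar\alpha^{2},\ \beta^{2},\ \alpha^{2}
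\]

Treat the other configurations in increasing order of the number of steps needed to reach these two. When a configuration is treated, its own ring is still untouched, while the ring of its successor is already part of the growing cycle. A splice between two disjoint cycles gives one cycle. Therefore $\Gamma_{N}$ is a single cycle.

Suppose that $\tilde{K}x=\lambda x$ and that $x$ vanishes at the two measured vertices of one cell. These vertices are consecutive on $\Gamma_{N}$. The equation at the second one forces $x$ to vanish at the next vertex, and repetition gives $x=0$. By Lemma \ref{lem:pbh}, the observability matrix of $K$ is of FCR both over $\mathbb{Q}$ and modulo $3$. By (\ref{eqn:a2}), the observability matrix of $K'$ has a maximal minor that is nonzero modulo $3$, so it is also of FCR over $\mathbb{Q}$. All three blocks are observable, and hence so is (\ref{eqn:3}).

{\it The rejecting case.} Let $\cal K$ be the set of configurations whose run never visits $\acc$ or $\acc'$. No transition joins $\cal K$ to its complement. Each $(\rej,c)$ is in $\cal K$, since it leads to $(s,0)$ and then to $\rej$ again. The rings of the configurations in $\cal K$ thus give a union of cycles of $\Gamma_{N}$ with at least $2N^{2}$ vertices. This union contains no rim of $\acc$. The vectors supported on it form a $\tilde{K}$-invariant subspace on which all the outputs of all the cells vanish. As $K$ occurs twice in $L_{N}$, the unobservable subspace has dimension at least $4N^{2}$. \done

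\pf{Theorem \ref{thm:undec}} Apply Theorem \ref{thm:main} to the walker of Lemma \ref{lem:walker}. Under either placement, the NDS is observable exactly at the accepted sizes. Observability for every $N$, and for all sufficiently large $N$, are then each equivalent to the program not halting. If $\acc$ and $\rej$ are exchanged before the construction, observability for some $N$ is equivalent to halting. \done

\pf{Corollary \ref{cor:two}} In Step 4, use two copies of each node and join them by an edge of weight $9$. Replace (\ref{eqn:7}) by the weight blocks
\[
\begin{bmatrix}1&0\\0&1\end{bmatrix},\qquad
\begin{bmatrix}2&3\\3&2\end{bmatrix},\qquad
\begin{bmatrix}3&3\\3&3\end{bmatrix}
\]
The ports are the first copies of the two chosen inner rim nodes. Define $K$ by (\ref{eqn:a1}), now with $\Delta={\bf diag}((H_{+}+5H_{-}+6H_{0}){\bf 1})$. The entries of $\Delta$ are at most $8$, and equal $8$ at both $a^{k}$ and $b^{k}$ in case (i). The reduction to cycles is therefore unchanged.

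On vectors with equal values on the two copies, the Laplacian acts as $K'=\Delta-H_{+}-5H_{-}-6H_{0}$, which satisfies (\ref{eqn:a2}). On vectors with opposite values, it acts as $K+18I$. By Gershgorin's theorem, the eigenvalues of the first matrix are at most $16$, and those of the second are at least $18$. Every eigenvector is thus of one of these two kinds. If it vanishes at the ports, it vanishes at their second copies too. The arguments for Theorem \ref{thm:main} now show that the NDS is observable exactly at the accepted sizes, and the proof of Theorem \ref{thm:undec} applies. \done

\pf{Theorem \ref{thm:pspace}} Let $\cal O$ be the observability matrix. Whether $\det({\cal O}^{T}{\cal O})\neq0$ can be decided by uniform circuits whose depth is polylogarithmic in the order of $L_{N}$ \cite{Berkowitz1984}, and hence in space polylogarithmic in that order \cite{Borodin1977}. The entries of $L_{N}$ and $C_{N}$ can be recomputed from the input when needed. The problem is therefore in PSPACE.

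Take a language in PSPACE and an input word. One can construct in polynomial time a list of assignments $X_{i}:={\rm NAND}(X_{j},X_{k})$ on $m$ bits, one pass of which does the following.
\begin{itemize}
\item It advances an encoded configuration of a polynomial space decider by one step. Halting configurations are left unchanged, and zero encodes the initial configuration.
\item It cyclically increments a binary counter, whose largest value exceeds the running time of the decider.
\item It sets $X_{1}=1$ exactly when the counter has its largest value, and $X_{2}=1$ exactly when the configuration is accepting.
\end{itemize}
Scratch bits are written before they are read. From any initial content, some pass ends with $X_{1}=1$. From zero content, the value of $X_{2}$ at the first such moment decides membership of the word.

Put $N=2^{m}$, and let the binary digits of $i$ hold the content when the walker is at $(i,0)$. A {\it rotation} has three phases. First, repeat ``west, north'' until the west step is blocked. Second, repeat ``south, two increments'' until the south step is blocked. An increment is an east step; if that step is blocked, the walker records this fact and runs west to the boundary instead. The walker is now at $(2i \bmod N,0)$, and the record gives the leading bit of $i$. Third, append a chosen last bit by making zero or one east step. Any other blocked step leads to $\acc$.

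A sweep of $m$ rotations reads each bit and either restores or replaces it. Two sweeps perform one assignment. After each pass, another sweep reads $X_{1}$ and $X_{2}$, and the walker terminates with the answer $X_{2}$ if $X_{1}=1$. Polynomially many states suffice.

From an arbitrary configuration, the rotation in progress ends, since each loop decreases a coordinate in each round. Every later completed rotation ends on the bottom row. An infinite run would therefore eventually execute the passes correctly on some content, and would meet $X_{1}=1$. So the walker is terminating on $\BN$. Theorem \ref{thm:main} completes the polynomial time reduction. \done

\pf{Theorem \ref{thm:reg}} A realization is first described that is also used in the next proof. For any system of instructions on $\BN$ or ${\cal B}_{\infty}$, let $T$ map the unit vector of each configuration to that of its successor, and map terminal configurations to zero. Let $(S_{e}\xi)(c)=\xi(c-e)$, with zero values outside the array. Then $S_{-e}S_{e}$ is the projection on the cells whose neighbor in direction $e$ exists. Hence
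\[
(T\xi)_{p}=\sum_{q^{+}=p}S_{e_{q}}\xi_{q}+\sum_{q^{-}=p}\left(\xi_{q}-S_{-e_{q}}S_{e_{q}}\xi_{q}\right)
\]
Let $S\xi$ be the collection of the $S_{e_{q}}\xi_{q}$ over nonterminal $q$. The last formula reads $T=T_{0}+T_{1}S$, where $T_{0}$ acts within cells, and $T_{1}$ and $S$ contain single shifts only. For constant rational matrices $X$ and $Y$ acting on the state index, put
\begin{align}
M&=\begin{bmatrix}X+YT_{0}&YT_{1}\\-S&I\end{bmatrix}\nonumber\\
&=\begin{bmatrix}I&YT_{1}\\0&I\end{bmatrix}
\begin{bmatrix}X+YT&0\\0&I\end{bmatrix}
\begin{bmatrix}I&0\\-S&I\end{bmatrix}
\label{eqn:a3}
\end{align}
This operator has the form (\ref{eqn:9}), with coefficients independent of $N$. The outer factors and their inverses are bounded uniformly in $N$.

Now take the walker of Lemma \ref{lem:walker} and add only the instructions for $\rej$ and $\rej'$ in (\ref{eqn:5}). If $N$ is accepted, every run ends in $\acc$, so $T$ is nilpotent. If $N$ is rejected, there is a cycle of configurations, and $T$ fixes its indicator vector. With $X=I$ and $Y=-I$, the matrix $M$ is thus invertible exactly at the accepted sizes. Choose $E=0$, $A_{\bf xx}=M_{0}$, $A_{\bf xv}=A_{\bf zx}=I$, $A_{\bf zv}=0$, $\Phi_{e}=M_{e}$ and $\Psi_{e}=0$. Then $\lambda E_{N}-A_{N}=-M$. All the arrays are regular if and only if the program does not halt. \done

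\pf{Theorem \ref{thm:margin} and Corollary \ref{cor:toeplitz}} Extend the walker of Lemma \ref{lem:walker} by the instructions
\[
\begin{array}{ll}
o:(\text{west},o_{1},o_{2}) & \acc:(\text{west},\acc,g)\\
o_{1}:(\text{east},h,h) & \rej:(\text{west},\rej,g)\\
o_{2}:(\text{south},o_{3},s) & g:(\text{south},g,h)\\
o_{3}:(\text{north},h,h) &
\end{array}
\]
The only terminal state is now $h$, and the state $o$ is never entered. On $\BN$, the run from $(o,c)$ ends at $(h,c)$ after some number $\ell_{N}(c)$ of steps. For $c\neq0$, this number is $2$ or $3$. By Lemma \ref{lem:walker}, $\ell_{N}(0)$ is bounded in $N$ if and only if the program halts.

Let $\nu$ be the number of states. The matrix $T$ has at most one unit entry per column and at most $2\nu$ per row. Hence $\|T\|\leq\sqrt{2\nu}\leq\nu$. With $\varepsilon=1/(2\nu)$, both $I-\varepsilon T$ and its inverse have norm at most $2$. Let $U_{pq}$ denote the matrix units on the state index. In (\ref{eqn:a3}) choose $X=I-U_{oo}+U_{oh}$ and $Y=-\varepsilon I$. Since $U_{oo}T=0$,
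\[
(X+YT)(I-\varepsilon T)^{-1}=I-U_{oo}+U_{oh}\sum_{j\geq0}\varepsilon^{j}T^{j}
\]
The right hand side is block triangular with respect to the state $o$ and the remaining states. Its off-diagonal block is uniformly bounded. Its diagonal blocks are an identity and
\begin{equation}
R={\bf diag}\{\varepsilon^{\ell_{N}(c)}\,|_{c\in\BN}\}
\label{eqn:a4}
\end{equation}
Thus $M$ equals ${\bf diag}\{R,I\}$ up to left and right factors that are uniformly bounded together with their inverses. It is invertible for every $N$, and $\|M^{-1}\|$ is bounded in $N$ if and only if the program halts.

The same factorization holds on ${\cal B}_{\infty}$. The entries of $R$ at $c\neq0$ are at least $\varepsilon^{3}$. Its entry at $c=0$ is positive if the program halts, and zero otherwise. So $M$ is always Fredholm of index zero, and is invertible exactly in the halting case. This proves the corollary.

For the theorem, choose the subsystem and connections so that
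\[
A_{N}=\begin{bmatrix}0&M^{T}\\ M&0\end{bmatrix},\qquad C_{N}=\begin{bmatrix}0&I\end{bmatrix}
\]
This is possible because $M^{T}$ also has the form (\ref{eqn:9}). Taking $\lambda=0$ in (\ref{eqn:8}) gives $\mu_{N}\leq\|M^{-1}\|^{-1}$.

For a lower bound, let $\kappa$ bound $\|M\|$ for all $N$. If $|\lambda|\geq\kappa+1$, the singular value in (\ref{eqn:8}) is at least $1$. Otherwise, let $\rho$ be the norm of the image of a unit vector ${\bf col}\{\xi,\eta\}$ under the matrix in (\ref{eqn:8}). Then $\|\eta\|\leq\rho$ and $\|\lambda\eta-M\xi\|\leq\rho$, so $\|M\xi\|\leq(\kappa+2)\rho$. As $1\leq\|\xi\|+\|\eta\|$, it follows that
\[
\mu_{N}\geq\left(1+(\kappa+2)\|M^{-1}\|\right)^{-1}
\]
The two bounds prove the theorem. \done

\pf{Theorem \ref{thm:torus}} For $\zeta=(\zeta_{1},\zeta_{2})$ with nonzero entries, put
\[
\Phi(\zeta)=\sum_{e=(i,j)\in{\cal D}}\left(\zeta_{1}^{i}\zeta_{2}^{j}\Phi_{e}+\Psi_{e}\right)
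\]
The discrete Fourier transform decomposes the toroidal NDS into copies of (\ref{eqn:1}) closed by $v=\Phi(\zeta)z$, one for each $\zeta$ with $\zeta_{1}^{N}=\zeta_{2}^{N}=1$. Each property in the theorem holds for this direct sum if and only if it holds for every summand.

These properties are expressed by polynomial conditions with quantifiers on $\lambda$. By quantifier elimination over $\mathbb{C}$, the set of $\zeta$ at which a given property fails is a computable finite union of sets ${\cal X}\setminus{\cal Y}$, where $\cal X$ and $\cal Y$ are algebraic and defined over $\mathbb{Q}$. The property fails for some $N$ exactly when one of these sets contains a torsion point.

By density of torsion points, ${\cal X}\setminus{\cal Y}$ contains such a point if and only if one of the cosets that Lemma \ref{lem:torsion} gives for $\cal X$ is not contained in $\cal Y$. This is checked by substituting a monomial parametrization of the coset into the equations of $\cal Y$. \done

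\end{document}
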